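\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\title{\LARGE\bf Random incidence matrices:\\ an essential singularity\\ for every nonzero delta peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\CP}{{\cal P}}
\newcommand{\CQ}{{\cal Q}}
\newcommand{\CR}{{\cal R}}
\newcommand{\CT}{{\cal T}}
\newcommand{\CF}{{\cal F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aut}{\mathrm{Aut}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
We study the delta peaks in the limiting spectrum of the Erd\H{o}s--R\'enyi
graph with fixed average connectivity $\al$. There is one at each eigenvalue
$\la$ of a finite tree, and the height of the peak at $0$ is known to be
singular at $\al=e$. We prove that every other peak has exactly one
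transition of its own, and that it is of infinite order. The height is a
$C^\infty$ function of $\al>0$, analytic except at one point
$\al_c(\la)\in(1,\sqrt e)$, where its Taylor series has radius of convergence
zero. These points form an infinite set which accumulates only at the
percolation threshold $\al=1$. The total weight of the peaks is $C^\infty$
for $\al>1$, $\al\ne e$, but is not analytic at $\al_c(1)$, which lies
between $1.23$ and $1.39$. An Appendix shows that eigenvectors supported on
finite trees account for the whole of each nonzero peak.
\end{abstract}

\section{Introduction}

The eigenvalues of a sparse random graph are the energy levels of a particle
hopping in a medium whose disorder is purely geometric. Such a medium can
trap the particle by exact interference on a few sites, and the density of
states then contains delta peaks. This has long been known in quantum
percolation~\cite{KE}.

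The mean field version of the problem is the graph on $N$ vertices in which
each edge is present with probability $\al/N$. Bauer and Golinelli~\cite{BG}
showed that, for every $\al$, its limiting spectrum has a delta peak at each
eigenvalue $\la$ of a finite tree. Their argument exhibits eigenvectors on
small components and on trees grafted on the giant component. It gives a
lower bound for the height $h_\la(\al)$ of the peak. They also noticed an
anomaly of the spectrum near $\la=0$ for $\al$ close to $e$.

The peak at $0$ is now well understood. Its height was computed
in~\cite{BG2}, and the formula was proved by Bordenave, Lelarge and
Salez~\cite{BLS}. It is analytic except at $\al=e$, where the second
derivative jumps. This is the point where leaf removal starts to leave an
extensive core~\cite{KS,BG3} and where extended states appear at zero
energy~\cite{CS}. Much is also known about the continuous part of the
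spectrum. It exists if and only if $\al>1$~\cite{BSV}, and it has an
absolutely continuous component, as shown first for large $\al$~\cite{AB} and
recently for all $\al>1$~\cite{BCS}. A survey is given in~\cite{Bor}.

For the other peaks, the closest work is that of Salez. He proved that the
tree eigenvalues are exactly the totally real algebraic integers~\cite{Sa1}.
He then showed that there is no peak elsewhere, and expressed $h_\la$ through
the geometry of the random set which carries the eigenvectors~\cite{Sa2}.
This set is made of finite pieces, the $\la$-prime trees. There is a single
$0$-prime tree, but there are infinitely many $\la$-prime trees for any other
tree eigenvalue, and Salez points to this as the obstacle to explicit
results. We know of no earlier result locating a singularity of $h_\la$ for
$\la\neq0$.

Our purpose is to find all these singularities. We show that the anomaly at
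$e$ belongs to an infinite family: each nonzero peak is singular at exactly
one connectivity. The nature of the singularity is different, since no
derivative detects it. In this respect it resembles the singularities of
diluted ferromagnets~\cite{Gr} and of cluster generating functions in
percolation~\cite{KuS}. The proof needs no list of prime trees.

Section~\ref{sec:model} defines the model, recalls the facts we use and
states the results. Section~\ref{sec:prime} contains the main work: the
generating function of prime trees is smooth up to a certain critical point
and diverges beyond it. Section~\ref{sec:height} transfers this to the
heights, and Section~\ref{sec:total} to their sum. The Appendix adapts the
method to eigenvectors with finite support.

\section{The model}
\label{sec:model}

\subsection{Definitions and known facts}

Let $M$ be the incidence (that is, adjacency) matrix of the random graph,
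whose edges are independent and present with probability $\al/N$. For fixed
$\al>0$ and large $N$ the graph converges locally to the Galton--Watson tree
$\CT$ with root $o$ and Poisson offspring of mean $\al$. We also write $M$
for the incidence operator of any tree. The number $\la$ being fixed, an
{\em eigenvector} means a real square summable solution of $M\psi=\la\psi$,
possibly zero.

We use the following standard facts (see \cite{BL,BLS} and
\cite[Sec.~1]{Sa2}). Almost surely $M$ is essentially self-adjoint on $\CT$,
so that $\langle M\psi,\chi\rangle=\langle\psi,M\chi\rangle$ whenever the
four vectors involved are square summable. The eigenvalue distribution of the
random graph converges to $\rho_\al$, the expected spectral measure of $\CT$
at $o$. The multiplicity of $\la$, divided by $N$, converges in probability
to
\[
  h_\la(\al)=\rho_\al(\{\la\}).
\]

A finite tree is {\em $\la$-prime}, or simply {\em prime}, if it has an
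eigenvector which vanishes nowhere. If $\la$ is an eigenvalue of a finite
tree, prime trees exist: take a connected component of the support of a
nonzero eigenvector. We write $n(\la)$ for the smallest number of vertices of
a tree with eigenvalue $\la$. Thus $n(\la)\ge2$ for $\la\ne0$.

Let $S$ be the set of vertices of $\CT$ at which some eigenvector is nonzero.
Let $C(o)$ be the component of $o$ in $S$, and $\partial S$ the set of
vertices outside $S$ with a neighbor in $S$. Salez proved
(\cite{Sa2}, Theorem~2 and Eq.~(44) of the arXiv version) that {\em almost
surely the components of $S$ are finite prime trees, and}
\begin{equation}
  h_\la(\al)=\E\left[\frac{{\bf 1}_{o\in S}}{|C(o)|}\right]
             -\Prob(o\in\partial S).
  \label{eq:salez}
\end{equation}
In particular $h_\la=0$ unless $\la$ is a tree eigenvalue.

\subsection{Results}

We say that a function has an {\em essential singularity} at a point if it is
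$C^\infty$ near that point and its Taylor series there has radius of
convergence zero.

\begin{theorem}\label{th:main}
Let $\la\neq0$ be an eigenvalue of a finite tree. There is a number
$\al_c(\la)$, with
\begin{equation}
  1<\al_c(\la)<e^{1/n(\la)},
  \label{eq:bounds}
\end{equation}
such that $h_\la$ is real analytic on $(0,\infty)\setminus\{\al_c(\la)\}$ and
has an essential singularity at $\al_c(\la)$. If $\pi_m$ is the fraction of
labeled trees on $m$ vertices which are $\la$-prime, then
\begin{equation}
  \frac1{\al_c(\la)}=\limsup_{m\to\infty}\pi_m^{1/m}.
  \label{eq:growth}
\end{equation}
\end{theorem}

There are infinitely many tree eigenvalues, but only finitely many with a
given value of $n(\la)$. By Eq.~(\ref{eq:bounds}), the critical points
therefore form an infinite set whose only accumulation point is $1$. At the
percolation threshold itself, each height is analytic.

The second result concerns the total weight $H(\al)=\sum_\la h_\la(\al)$ of
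the peaks, or equivalently the weight $1-H(\al)$ of the continuous part.

\begin{theorem}\label{th:total}
The function $H$ is $C^\infty$ on $(1,\infty)\setminus\{e\}$, and analytic on
this set away from the points $\al_c(\la)$. The largest of these points is
attained only for $\la=\pm1$ and satisfies $1.23<\al_c(1)<1.39$. At this
point $H$ has an essential singularity.
\end{theorem}

\section{Enumeration of prime trees}
\label{sec:prime}

In this section and the next, $\la\ne0$ is a fixed tree eigenvalue. We first
give a recursive test for primality, and show that a long random path is
exponentially unlikely to pass it. This gives smoothness of the generating
function up to a critical point. We then construct enough prime trees to make
the series diverge beyond that point.

\subsection{Recursion relation and generating functions}

In a rooted tree, the {\em branch} at $v$ consists of $v$ and its
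descendants. It is {\em proper} if $v$ is not the root. Let $v'$ be a child
of $v$, let $\chi$ be an eigenvector of the branch at $v'$, and let $\psi$ be
an eigenvector of the whole tree. Extended by zero, $\chi$ satisfies
$(M-\la)\chi=\chi(v')\delta_v$. The scalar product with $\psi$ gives
\begin{equation}
  \psi(v)\,\chi(v')=0 .
  \label{eq:green}
\end{equation}
This holds on finite trees, and on $\CT$ by self-adjointness.

For the rest of this section, trees are finite, rooted, and taken up to
isomorphism. Let $\CP$ be the set of prime trees, $\CR$ the set of trees with
no prime branch, and $\CQ$ the set of trees with no prime proper branch. By
Eq.~(\ref{eq:green}), $\CP\subset\CQ$. Hence $\CQ$ is the disjoint union of
$\CP$ and $\CR$. A {\em forest} will mean a finite, possibly empty, multiset
of trees of $\CR$. Deleting the root is a bijection $t\mapsto F_t$ from $\CQ$
to forests.

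For forests $F$ and trees $t\in\CQ$, define recursively
\begin{equation}
  b(F)=\la-\sum_{t'\in F}\frac1{d(t')},\qquad d(t)=b(F_t).
  \label{eq:d}
\end{equation}
We check by induction that this makes sense and that {\em $t$ is prime if and
only if $d(t)=0$}. The proper branches of $t$ are in $\CR$, so their values
of $d$ are nonzero. Put $\psi=1$ at the root, and obtain $\psi(v)$ by
dividing the value at the parent of $v$ by the value of $d$ on the branch at
$v$. Then $\psi$ vanishes nowhere and $(\la-M)\psi=d(t)\delta_{\rm root}$. So
$d(t)=0$ implies that $t$ is prime. Conversely, if $t$ is prime, the scalar
product with a nowhere vanishing eigenvector gives $d(t)=0$.

For $x>0$, a tree or forest $t$ with $|t|$ vertices has weight
$w(t)=x^{|t|}/|\Aut(t)|$, where automorphisms send roots to roots. Let
$P(x)$, $Q(x)$, $R(x)$ be the total weights of $\CP$, $\CQ$, $\CR$. These are
the exponential generating functions of the corresponding labeled trees, so
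by Cayley's formula they converge for $x<1/e$. We have
\begin{equation}
  Q=P+R=xe^{R},\qquad
  P=xU',\quad\mbox{where}\quad U(x)=\sum_{m}\pi_m\frac{m^{m-2}}{m!}x^m .
  \label{eq:gf}
\end{equation}
We write $x_c$ for the radius of convergence of $Q$.

It is convenient to read Eq.~(\ref{eq:d}) along a path. Given forests
$F_1,\dots,F_l$, take a path $v_1,\dots,v_l$ rooted at $v_l$ and join the
roots of $F_j$ to $v_j$. On the projective line $\R\cup\{\infty\}$, set
\begin{equation}
  f_b(d)=b-\frac1d,\qquad d_0=\infty,\qquad d_j=f_{b(F_j)}(d_{j-1}).
  \label{eq:chain}
\end{equation}
The tree is prime exactly when $l$ is the first index with $d_l=0$. We then
call $(F_1,\dots,F_l)$ a {\em prime sequence}. Prime sequences are in
bijection with rooted prime trees carrying a marked vertex $v_1$, and
automorphisms fixing the mark act separately on each forest. Therefore, for
every $x>0$,
\begin{equation}
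  xP'(x)=\sum_{\rm prime\ sequences}\ \prod_{j=1}^l x\,w(F_j),
  \label{eq:spine}
\end{equation}
both sides being possibly infinite.

\subsection{An estimate for random paths}

Let $x>0$ and let $N_1,N_2,\dots$ be independent Poisson variables of mean
$x$. We show that there is $\kappa=\kappa(x,\la)<1$ such that, for arbitrary
real numbers $c_j$, the sequence $d_0=\infty$, $d_j=c_j-N_j/\la-1/d_{j-1}$
satisfies
\begin{equation}
  \Prob(d_l=0)\le\kappa^{\lfloor l/2\rfloor}.
  \label{eq:decay}
\end{equation}
The proof is an elementary instance of the link between nonamenability and
spectral gap found by Kesten~\cite{Ke}.

We work in $\ell^2(\R\cup\{\infty\})$, with the counting measure. Let $J$ and
$L_c$ be the unitary operators induced by the bijections $d\mapsto-1/d$ and
$d\mapsto d+c$. Put $\Theta=L_{-1/\la}$ and
$K=e^{-x}\sum_k x^k\Theta^k/k!$. The law of $d_l$ is the vector
$(L_{c_l}KJ)\cdots(L_{c_1}KJ)\delta_\infty$. Translations commute with $K$,
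so two consecutive factors can be written $L_{c'}(KJK)L_cJ$. It is thus
enough to show that $\kappa=\|KJK\|<1$.

Suppose on the contrary that $\|KJK\psi_i\|\to1$ for some unit vectors
$\psi_i$. As $K$ is an average of unitary operators, the formula for a
variance gives
\[
  \|\psi\|^2-\|K\psi\|^2\ \ge\ xe^{-2x}\,\|\psi-\Theta\psi\|^2 .
\]
Since $\|K\psi_i\|\to1$, we get $\Theta\psi_i-\psi_i\to0$, and then
$K\psi_i-\psi_i\to0$. So $\|KJ\psi_i\|\to1$, and in the same way
$\Theta J\psi_i-J\psi_i\to0$.

The interval $I=[-1,1]$ has infinitely many disjoint translates by integer
multiples of $1/\la$. Unit vectors which are asymptotically invariant under
$\Theta$ have asymptotically the same norm on each of these translates, so
their norm on $I$ tends to $0$. This applies to $\psi_i$ and to $J\psi_i$.
But $I$ and its image under $d\mapsto-1/d$ cover the projective line. Hence
$\|\psi_i\|\to0$, a contradiction, and Eq.~(\ref{eq:decay}) is proved.

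\subsection{Smoothness up to the critical point}

We now show that $x_c$ is finite and that
\begin{equation}
  Q(x_c)=1,\qquad P\in C^\infty[0,x_c],\qquad
  xP'(x)<Q(x)\quad\mbox{for }0<x\le x_c .
  \label{eq:crit}
\end{equation}

Take any $x>0$ with $Q(x)\le1$. By Eq.~(\ref{eq:gf}), $xw(F)/Q(x)$ is a
probability law on forests. Under this law the multiplicities of the trees
$t\in\CR$ are independent Poisson variables of means $w(t)$. Because
$\la\ne0$, the one-vertex tree belongs to $\CR$. It has $d=\la$ and its
multiplicity has mean $x$.

Run the recursion (\ref{eq:chain}) with independent forests of this law, and
let $\tau$ be the first index with $d_\tau=0$. Conditioning on all trees with
more than one vertex, we may apply Eq.~(\ref{eq:decay}). So the expected
number of visits to $0$ is finite. After each visit the chain goes to
$\infty$ and starts afresh. It follows that $\Prob(\tau<\infty)<1$, and
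Eq.~(\ref{eq:spine}) gives
\begin{equation}
  xP'(x)=\sum_{l\ge1}Q(x)^l\,\Prob(\tau=l)<Q(x).
  \label{eq:strict}
\end{equation}

For $k\ge1$, the series $(x\partial_x)^kP$ counts rooted prime trees with an
ordered list of $k$ marked vertices, repetitions allowed. The union of the
paths from the root to the marks is a marked tree $\sigma$, the
{\em skeleton}. Automorphisms fixing the marks fix it pointwise, and the rest
of the tree consists of one forest at each of its vertices. Hence
\[
  (x\partial_x)^kP(x)=\sum_\sigma Q(x)^{|\sigma|}\,q(\sigma),
\]
where $q(\sigma)$ is the probability of obtaining a prime tree when
independent random forests are attached to the vertices of $\sigma$.

There are at most $m^{2k}$ skeletons with $m$ vertices, because each new path
is specified by the vertex where it leaves the previous ones and by its
remaining length. Such a skeleton has a path from the root with $l\ge m/k$
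vertices. Condition on everything except the multiplicities of the one-vertex
tree in the $l$ forests along this path. If a branch hanging from the path is
not in $\CR$, the tree is not prime. Otherwise these branches only determine
the constants $c_j$ in Eq.~(\ref{eq:decay}), and primality requires $d_l=0$.
Therefore
\begin{equation}
  (x\partial_x)^kP(x)\le\sum_{m\ge1}m^{2k}\kappa^{\lfloor m/(2k)\rfloor}
  <\infty .
  \label{eq:moments}
\end{equation}

It remains to prove that $Q(x_c)=1$. Define
\[
  g(x)=P(x)-1-\log x,\qquad \eta(y)=y-1-\log y .
\]
Wherever $Q$ is finite, Eq.~(\ref{eq:gf}) says that
\begin{equation}
  g(x)=\eta(Q(x)).
  \label{eq:geta}
\end{equation}
If $Q(x)=1$ for some $x<x_c$, differentiation gives $xP'(x)=1$, in
contradiction with Eq.~(\ref{eq:strict}). So $x\le Q(x)<1$ on $(0,x_c)$. This
shows that $x_c\le1$ and $Q(x_c)\le1$.

Suppose that $Q(x_c)<1$. Choose $\delta>0$, and then $\epsilon>0$, so small
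that $Q(x_c)(e^{\epsilon+\delta}-1)\le\delta$. Let $Q_j$ and $R_j$ be the
series restricted to trees with at most $j$ generations. Then $Q_0=R_0=0$ and
$Q_{j+1}=xe^{R_j}$, so these series converge everywhere. Put
$\Delta_j=Q_j(x_ce^\epsilon)-Q_j(x_c)$. Since $\CR\subset\CQ$, the
corresponding increment of $R_j$ is at most $\Delta_j$, whence
\[
  \Delta_{j+1}\le Q(x_c)\left(e^{\epsilon+\Delta_j}-1\right).
\]
By induction $\Delta_j\le\delta$ for all $j$. Thus $Q(x_ce^\epsilon)$ is
finite, which is absurd. So $Q(x_c)=1$. Eqs.~(\ref{eq:strict})
and~(\ref{eq:moments}) now hold on $(0,x_c]$, and Eq.~(\ref{eq:crit})
follows.

\subsection{Divergence beyond the critical point}

Primality is an exact algebraic constraint, and one might expect prime trees
to be exponentially rare in $\CQ$. For $\la=0$ there is only one. We show
however that for our $\la\neq0$
\begin{equation}
  P(x)=\infty\quad\mbox{for every }x>x_c .
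  \label{eq:diverge}
\end{equation}
The idea is to make a tree add $k$ numbers and then cancel the sum using only
$O(\log k)$ further vertices.

We first determine which operations are available. Closure arguments of this
kind come from~\cite{Sa1}. Let $\Lambda$ be the set of sums
$\sum_{t\in F}1/d(t)$, where $F$ runs over forests. It is the smallest set of
reals which contains $0$ and is stable under addition and under
$s\mapsto1/(\la-s)$, $s\ne\la$. Since a prime tree exists, $\la\in\Lambda$.
So $\Lambda$ is stable under $s\mapsto-1/s=1/(\la-(\la+s))$, $s\ne0$. It
contains $1/\la$, hence also $-\la$. Now $\Lambda\cap(-\Lambda)$ is an
additive group which contains $\la$ and is stable under inversion. By
minimality it equals $\Lambda$.

Thus $\Lambda$ is a group stable under inversion, and for each $b\in\Lambda$
we can fix a forest $G_b$ with $b(G_b)=b$. On the projective line one has
\[
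  f_b\circ f_0\,(d)=d+b,\qquad
  f_b\circ f_{1/b}\circ f_b\,(d)=b^2d\quad(b\ne0).
\]
So two steps of the recursion (\ref{eq:chain}) can add any element of
$\Lambda$. Six steps can divide by $4$: use the second identity with $b=\la$
and with $b=1/(2\la)$.

Let $x>x_c$ and suppose that $P'(x)<\infty$. Then $P(x)<\infty$, so
$R(x)=\infty$. For $t\in\CR$ put $b_t=b(\{t\})=\la-1/d(t)\in\Lambda$. There
is a sign $\varepsilon=\pm1$ such that the trees with $\varepsilon b_t\ge0$
have infinite total weight. Choose a finite set $\CF$ of such trees with
\[
  W:=x^2\,w(G_0)\sum_{t\in\CF}w(t)>1 .
\]
Put $\beta=\varepsilon|\la|$. For $(t_1,\dots,t_k)\in\CF^k$, consider the
sequence of forests
\begin{equation}
  G_\beta,\ G_0,\ \{t_1\},\ G_0,\ \{t_2\},\ \dots,\ G_0,\ \{t_k\}.
  \label{eq:adder}
\end{equation}
It gives $d_{2j+1}=\beta+b_{t_1}+\dots+b_{t_j}$ and $d_{2j+2}=-1/d_{2j+1}$.
By the choice of signs, none of these numbers is zero. The last value is
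$\beta+\sum_{t\in\CF}m_tb_t$, with integers $0\le m_t\le k$.

We continue the sequence as follows. First subtract $\beta$. Then repeat the
following round: subtract $\sum_t(m_t\bmod4)\,b_t$, and divide by $4$. A round
replaces each $m_t$ by $\lfloor m_t/4\rfloor$, so the value is $0$ after at
most $1+\log_4k$ rounds. Stop at the first step where the value $0$ appears,
even if this happens in the middle of an operation. The result is a prime
sequence which begins with (\ref{eq:adder}).

The $O(\log k)$ forests that we have added belong to a finite list which does
not depend on $k$. Their factor in Eq.~(\ref{eq:spine}) is therefore at least
$ck^{-C}$, with positive constants $c,C$ independent of $k$ and of the $t_j$.
Distinct elements of $\CF^k$ give distinct prime sequences. Hence
\[
  xP'(x)\ \ge\ x\,w(G_\beta)\,c\,k^{-C}\,W^k\qquad\mbox{for all }k\ge1,
\]
a contradiction. So $P'$ diverges at every $x>x_c$. Its radius of
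convergence, which is also that of $P$ and of $U$, equals $x_c$. This proves
Eq.~(\ref{eq:diverge}).

\section{Heights of the delta peaks}
\label{sec:height}

We now express $h_\la$ through $P$, solve the resulting equations and prove
Theorem~\ref{th:main}.

\subsection{Reduction to the generating function}
\label{sec:reduction}

This step is a direct evaluation of Eq.~(\ref{eq:salez}), along the lines of
the cavity analysis of \cite{BLS,Sa2}. We show that there are
$x\in(0,x_c]$ and $y,z>0$ with
\begin{equation}
  x=\al e^{-y},\qquad y=\al e^{-z},\qquad z=P(x),
  \label{eq:system}
\end{equation}
and
\begin{equation}
  \al\,h_\la(\al)=U(x)+y(1+z)-\al .
  \label{eq:height}
\end{equation}

Call a vertex $v$ of $\CT$ {\em resonant} if the branch at $v$ has an
eigenvector which is nonzero at $v$. Thus $o$ is resonant if and only if
$o\in S$. Call a vertex {\em blocked} if it has a resonant child, and
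{\em free} otherwise. The {\em cluster} $\Gamma(v)$ of a free vertex is its
connected component among the free vertices of its branch. We claim that,
almost surely, {\em a vertex is resonant if and only if it is free and its
cluster is a finite prime tree}. Every branch has the law of $\CT$, so it is
enough to consider the root.

By Eq.~(\ref{eq:green}), an eigenvector $\psi$ vanishes at blocked vertices.
Conversely, suppose that $\psi(u)\ne0$ and that $\psi(v)=0$ for a child $v$
of $u$. The eigenvalue equation at $v$ gives a child $v'$ of $v$ with
$\psi(v')\ne0$. The restriction of $\psi$ to the branch at $v'$ is an
eigenvector, so $v$ is blocked. Consequently, if $o\in S$, then $o$ is free
and $\Gamma(o)=C(o)$. This tree is finite and prime by Salez's theorem.

Suppose now that $o$ is free and that $\Gamma(o)$ is finite, with a nowhere
vanishing eigenvector $\phi$. For each blocked child $v$ of a vertex
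$u\in\Gamma(o)$, choose a resonant child $v'$ of $v$. On the branch at $v'$
put an eigenvector with value $-\phi(u)$ at $v'$. Together with $\phi$, and
with $0$ elsewhere, this is an eigenvector of $\CT$. The claim is proved.

Define $z=\al\,\Prob(o\mbox{ resonant})$, $y=\al\,\Prob(o\mbox{ free})$ and
$x=\al e^{-y}$. The number of resonant children of $o$ is Poisson with mean
$z$, so $y=\al e^{-z}$. Next, for $t\in\CQ$,
\begin{equation}
  \al\,\Prob\big(o\mbox{ free},\ \Gamma(o)\simeq t\big)=w(t),
  \label{eq:cluster}
\end{equation}
where the weight is evaluated at this $x$. Indeed, the event occurs exactly
when the clusters of the free children of $o$ form the forest $F_t$. (These
clusters are then not prime, so $o$ is automatically free.) The number of
free children is Poisson with mean $y$. By induction on $|t|$, the numbers of
those with cluster $t'\in F_t$ are independent Poisson variables of means
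$w(t')$. So the probability is $e^{-y}w(F_t)$, which proves
Eq.~(\ref{eq:cluster}). Summing over $\CP$ gives $z=P(x)$. Summing over $\CQ$
gives $Q(x)\le y<\infty$, so $x\le x_c$.

The first term of Eq.~(\ref{eq:salez}) is now
$\al^{-1}\sum_{t\in\CP}w(t)/|t|=U(x)/\al$. For the second, we note that
$o\in\partial S$ if and only if $o$ has at least two resonant children. If it
has two, then $o$ is blocked, and eigenvectors on their branches with
opposite values at these children combine into an eigenvector of $\CT$.
Conversely, an eigenvector which vanishes at $o$ but not at some child is
nonzero at a second child, and both are resonant. Hence
$\Prob(o\in\partial S)=1-(1+z)e^{-z}$, and Eq.~(\ref{eq:height}) follows.

\subsection{Location of the transition}
\label{sec:solve}

We show that Eq.~(\ref{eq:system}) has only one solution with $0<x\le x_c$,
and that it depends smoothly on $\al$. Eliminating $z$, the system is
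equivalent to
\begin{equation}
  g(x)=\eta(y),\qquad \al=xe^y .
  \label{eq:param}
\end{equation}
By Eqs.~(\ref{eq:crit}) and~(\ref{eq:geta}), $g$ is $C^\infty$ on $(0,x_c]$,
with $g'<0$ and $g(x_c)=0$. Its inverse is therefore $C^\infty$ on
$[0,\infty)$ and analytic on $(0,\infty)$. So $x=g^{-1}(\eta(y))$ and
$\al=xe^y$ are $C^\infty$ functions of $y>0$, analytic for $y\ne1$.
Differentiation gives
\[
  \frac{d\log\al}{dy}=\frac{1-y\,xP'(x)}{y\,\big(1-xP'(x)\big)} .
\]

We claim that $yQ(x)\le1$. This is clear for $y\le1$. For $y>1$, the
inequality $y-1/y\ge2\log y$ gives $\eta(Q(x))=\eta(y)\ge\eta(1/y)$. Since
$\eta$ decreases on $(0,1]$, it follows that $Q(x)\le1/y$. As $xP'<Q\le1$,
the derivative above is strictly positive for all $y$.

Moreover $\al=ye^{P(x)}$ with $0<P(x)\le1$. Thus $y\mapsto\al$ is a
$C^\infty$ diffeomorphism of $(0,\infty)$, and the solution is unique. By
Eq.~(\ref{eq:height}), $h_\la$ is $C^\infty$ on $(0,\infty)$. It is analytic
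except possibly at the image of $y=1$, which is
\[
  \al_c(\la)=e\,x_c=e^{P(x_c)} .
\]
Prime trees have at least $n(\la)$ vertices, so
$0<n(\la)P(x_c)\le x_cP'(x_c)<1$. This is Eq.~(\ref{eq:bounds}). Since $x_c$
is the radius of convergence of $U$, Eq.~(\ref{eq:growth}) follows from
Eq.~(\ref{eq:gf}) and Stirling's formula.

The critical point has a geometric meaning. A finite cluster belongs to
$\CQ$, because the children of free vertices are not resonant. By
Eq.~(\ref{eq:cluster}), the root is free with an infinite cluster with
probability $(y-Q(x))/\al$. As $\eta(Q(x))=\eta(y)$ and $Q(x)\le1$, this is
zero for $y\le1$ and positive for $y>1$. So $\al_c(\la)$ is the percolation
threshold of the free vertices.

\subsection{The essential singularity}

It remains to show that the singularity of $P$ does not cancel in
Eq.~(\ref{eq:height}). From Eq.~(\ref{eq:system}),
\[
  dU=z\,\frac{dx}{x}=z\left(\frac{d\al}\al-dy\right),\qquad
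  dz=\frac{d\al}\al-\frac{dy}y .
\]
In the differential of Eq.~(\ref{eq:height}) the terms in $dy$ drop out,
leaving $\al(\al h_\la)'=z+y-\al$. As $z=\log\al-\log y$, this reads
\begin{equation}
  \eta(y)=\al\,\frac{d}{d\al}\big(\al h_\la\big)+\eta(\al).
  \label{eq:identity}
\end{equation}

Call a smooth function {\em tame} at a point if its Taylor series there,
possibly one-sided, has a positive radius of convergence. Sums, products,
derivatives and compositions of tame functions are tame. So is the inverse of
a tame function with nonzero derivative. In each case the Taylor series is
obtained by the same operation on convergent series.

Suppose that $h_\la$ is tame at $\al_c$. The function
$s={\rm sign}(y-1)\sqrt{\eta(y)}$ is an analytic coordinate near $y=1$. As a
function of $\al$ it is therefore smooth, with a simple zero at $\al_c$. By
Eq.~(\ref{eq:identity}) its square is tame. A formal square root of a
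convergent series with a double zero is convergent, so $s$ is tame. Then
$\al$, $y$ and $x=\al e^{-y}$ are tame functions of $s$ at $0$. But
$x=g^{-1}(s^2)$, so $g^{-1}$ is tame at $0$. Hence $g$ and $P$ are tame at
$x_c$.

On the other hand, $P$ has nonnegative coefficients. For every $\epsilon>0$
we may thus rearrange its series to get
\[
  \sum_{k\ge0}\frac{P^{(k)}(x_c)}{k!}\,\epsilon^k=P(x_c+\epsilon),
\]
which is infinite by Eq.~(\ref{eq:diverge}). This contradiction completes the
proof of Theorem~\ref{th:main}.

\section{Total weight of the delta peaks}
\label{sec:total}

We restore the index $\la$ and prove Theorem~\ref{th:total}. We first show
that the infinite sum creates no new singularity for $\al>1$. We then isolate
the contribution of $\la=\pm1$.

\subsection{Summation over the peaks}

We claim that, near any $\al_*>1$, $H$ is the sum of finitely many $h_\la$
and of an analytic function.

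Since $\al_*e^{-\al_*}<1/e$, there are $r'<r<1/e$ and a small complex disc
$D$ around $\al_*$ on which $|\al e^{-\al}|\le r'$. A tree on $m$ vertices
has at most $m$ eigenvalues, so
\[
  \sum_{\la\neq0} P_\la(r)\le\sum_{m\ge1}\frac{m^m}{m!}\,r^m<\infty .
\]
For $\al\in D$ and $|x|\le r$,
\[
  \left|\al\exp\big(-\al e^{-P_\la(x)}\big)\right|
  \le r'\exp\Big(|\al|\big(e^{P_\la(r)}-1\big)\Big).
\]
For all but finitely many $\la$, the right side is less than $r$ throughout
$D$. By Rouch\'e's theorem the equation $x=\al\exp(-\al e^{-P_\la(x)})$ then
has exactly one root in $|x|<r$, which is simple and hence holomorphic in
$\al$. For real $\al$ this root is real and positive, so it is the solution
of Sec.~\ref{sec:solve}. Eq.~(\ref{eq:height}), written as
\[
  h_\la=U_\la(x)/\al+\big(1+P_\la(x)\big)e^{-P_\la(x)}-1,
\]
extends $h_\la$ holomorphically to $D$, with $|h_\la|\le CP_\la(r)$ and $C$
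independent of $\la$. The sum of these functions converges uniformly, and the
claim follows.

Recall that $h_0$ is analytic for $\al\ne e$ \cite{BG2,BLS}. Together with
Theorem~\ref{th:main}, this proves the first sentence of
Theorem~\ref{th:total}.

\subsection{Special values}

Put $\xi=0.455$, so that $0.2125<1+\log\xi<0.2126$. We show that
\begin{equation}
  x_c(\la)<\xi<x_c(1)<0.51
  \quad\mbox{for every tree eigenvalue }\la\ne0,\pm1 .
  \label{eq:separate}
\end{equation}
Trees are bipartite, so $P_{-\la}=P_\la$ and $h_{-\la}=h_\la$. Write
$P_\la=\sum_jp_jx^j$. An unrooted prime tree $T$ on $j$ vertices contributes
$j/|\Aut(T)|$ to $p_j$. If $x\le x_c(\la)$, then $g(x)\ge0$ and $xP'(x)<1$.
Consequently, for every $m$,
\begin{equation}
  1+\log x\ \le\ P(x)\ <\
  \frac1m+\sum_{j<m}\Big(1-\frac jm\Big)p_jx^j .
  \label{eq:test}
\end{equation}

Suppose first that $\la\ne0,\pm1,\pm\sqrt2$. Then $p_1=p_2=p_3=0$. The two
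trees on four vertices have nonzero eigenvalues $(\pm1\pm\sqrt5)/2$ and
$\pm\sqrt3$ respectively. For the three trees on five vertices they are
$\{\pm1,\pm\sqrt3\}$, $\{\pm\sqrt{2\pm\sqrt2}\}$ and $\{\pm2\}$. So at most
one tree of each of these sizes is prime. Each has a nontrivial automorphism,
whence $p_4\le2$ and $p_5\le5/2$. For $m=6$ and $x=\xi$, the right side of
Eq.~(\ref{eq:test}) is less than $0.204$. Thus $x_c(\la)<\xi$.

For the remaining cases we root a prime tree at a centroid, so that each
proper branch contains at most half of the vertices.

Let $\la=\sqrt2$. The trees of $\CR$ with $1$, $2$ and $4$ vertices have
$1/d=\la/2$, $\la$ and $-\la$ respectively, and there is none with $3$
vertices. Take a prime tree with at most $8$ vertices. Suppose that its root
carries $j$ branches of size $4$, and $i$ vertices in smaller branches. The
condition $d=0$ reads $i=2+2j$, so the tree has $3+6j$ vertices. Hence
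$P=\frac32x^3+O(x^9)$. For $m=9$ and $x=\xi$, the right side of
Eq.~(\ref{eq:test}) is $1/9+\xi^3<0.206$. Again $x_c(\la)<\xi$.

Let $\la=1$. The trees of $\CR$ with at most $3$ vertices are the single
vertex, with $d=1$, and a root with two leaves, with $d=-1$. The root of a
prime tree with at most $7$ vertices thus carries $j+1$ branches of the first
kind and $j$ of the second, with $j=0$ or $1$. The two resulting trees have
$2$ and $8$ automorphisms, so
\[
  P=x^2+\tfrac34x^6+O(x^8).
\]
For $m=8$ and $x=0.51$, the left side of Eq.~(\ref{eq:test}) exceeds $0.326$
and the right side is less than $0.324$. So $x_c(1)<0.51$. Finally, the
function $x^2+\frac34x^6-1-\log x$ decreases on $(0,\xi]$ and exceeds $0.001$
at $\xi$. It is a lower bound for $g$, and $g(x_c)=0$. So $x_c(1)>\xi$, and
Eq.~(\ref{eq:separate}) is proved.

Multiplying by $e$ gives $1.23<\al_c(1)<1.39$. Near this point, $H$ is the
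sum of $2h_1$ and of an analytic function. This completes the proof of
Theorem~\ref{th:total}.

\section{Conclusion}

We have determined where the heights of the nonzero delta peaks are analytic
in the average connectivity. For every nonzero tree eigenvalue $\la$:
\begin{itemize}
\item The height is infinitely differentiable and has exactly one singular
point $\al_c(\la)$, at which its Taylor series diverges.
\item This point lies in $(1,e^{1/n(\la)})$. It measures the exponential
rarity of $\la$-prime trees, and it is a percolation threshold on the
limiting tree.
\end{itemize}
For the spectrum as a whole:
\begin{itemize}
\item The transitions of the individual peaks accumulate at $\al=1$, from
above, and nowhere else.
\item The weight of the continuous part is smooth for $\al>1$, $\al\ne e$,
and has an essential singularity at $\al_c(1)\in(1.23,1.39)$.
\end{itemize}

Two questions remain open. We have not shown that $H$ is singular at
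{\em every} $\al_c(\la)$, since eigenvalues with different generating
functions might share a critical point and their singularities might cancel.
Nor have we found the rate at which the Taylor coefficients of $h_\la$ grow.

\appendix
\section{Eigenvectors with finite support}

The uniqueness in Sec.~\ref{sec:solve} also shows that the two mechanisms
of~\cite{BG}, small components and grafted trees, produce the whole of each
nonzero peak. Fix $\al>0$ and a tree eigenvalue $\la\ne0$. Let $V_N$ be the
eigenspace of $\la$ in the random graph. Let $V_{N,r}$ be the span of the
eigenvectors whose support lies in an induced subtree with at most $r$
vertices. We prove that
\begin{equation}
  \lim_{r\to\infty}\ \limsup_{N\to\infty}\
  \frac1N\,\E\big[\dim V_N-\dim V_{N,r}\big]=0 .
  \label{eq:finite}
\end{equation}

Redefine $S$, and the words resonant, blocked and free, using only
eigenvectors with finite support. The arguments of Sec.~\ref{sec:reduction}
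apply without change, except that Salez's theorem is not needed: if
$\psi(o)\ne0$, then $\Gamma(o)$ lies in the support of $\psi$, and the
restriction of $\psi$ shows that it is prime. The new $x,y,z$ solve
Eq.~(\ref{eq:system}), so they equal the old ones. The right side of
Eq.~(\ref{eq:salez}), computed with the new $S$, is therefore still
$h_\la(\al)$.

Let $a_u$ be the supremum of $\psi(u)^2$ over finitely supported eigenvectors
of $\CT$ of norm at most $1$. For an edge $uv$, define $a_{u\to v}$ in the
same way on the component of $u$ after this edge is cut. We show that
$\E[a_o]=h_\la(\al)$ by adapting the mass transport argument of~\cite{Sa2}.

Let $C$ be a component of $S$ and $\phi$ a nowhere vanishing unit eigenvector
of $C$. Any eigenvector $\chi$ of $C$ is a multiple of $\phi$, because
summing $\phi\,M\chi-\chi\,M\phi$ on one side of an edge $uu'$ gives
$\phi(u)\chi(u')=\phi(u')\chi(u)$. For an edge $uv$ with $u\in C$,
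$v\notin C$, set
\[
  c_{uv}=\frac{\phi(u)^2}{\sum_{v'\sim v,\ v'\ne u}a_{v'\to v}},
  \qquad Z=1+\sum_{uv}c_{uv},
\]
the last sum being over all such edges. The denominators are positive, since
$v$ is blocked when the root is put in $C$. Every eigenvector vanishes at
these vertices $v$, so it is proportional to $\phi$ on $C$. To extend $\phi$
beyond $v$, one needs eigenvectors on the branches at the $v'$ whose values
there add up to $-\phi(u)$. By the Cauchy--Schwarz inequality, the infimum of
their total squared norm is $c_{uv}$. The same holds after one of the edges
$uv$ is cut. Hence
\[
  a_u=\frac{\phi(u)^2}{Z},\qquad
  a_{u\to v}=\frac{\phi(u)^2}{Z-c_{uv}},\qquad
  \theta_{uv}:=\frac{a_{u\to v}}{\sum_{v'\sim v}a_{v'\to v}}=\frac{c_{uv}}Z .
\]
It follows that $\sum_{u\in C}a_u+\sum_{uv}\theta_{uv}=1$.

A vertex $v\in\partial S$ has at least two neighbors $v'$ with
$a_{v'\to v}>0$, so all such neighbors lie in $S$. Therefore
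$\sum_{u\in S,\,u\sim v}\theta_{uv}=1$. The mass transport principle
\cite[Eq.~(5)]{Sa2} states that, for a nonnegative transport rule invariant
under isomorphisms, the root of $\CT$ sends and receives the same mass on
average. We use it once to average over $C(o)$, and once along the edges from
$S$ to $\partial S$. This gives
\[
  \E[a_o]+\Prob(o\in\partial S)
  =\E\left[\frac{{\bf 1}_{o\in S}}{|C(o)|}\right],
\]
that is, $\E[a_o]=h_\la(\al)$.

Finally, define $a_u^{(r)}$ like $a_u$, on any graph, with the support
restricted as in $V_{N,r}$. It depends only on the ball of radius $r$ around
$u$. The diagonal entry at $u$ of the orthogonal projector on $V_{N,r}$ is at
least $a_u^{(r)}$. Local convergence then gives
$\liminf_N\E[\dim V_{N,r}]/N\ge\E[a_o^{(r)}]$, and the right side increases
to $h_\la(\al)$ with $r$. Since $\E[\dim V_N]/N\to h_\la(\al)$,
Eq.~(\ref{eq:finite}) follows.

\end{document}
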